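# Trading Copies for Queries in Quantum-to-Classical-to-Quantum Shadow Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum-to-classical-to-quantum (QCQC) shadow tomography measures $N$ copies of a state, keeps a classical record, and later predicts an expectation value from $T$ runs of the observable's circuit. This paper determines how many runs can be saved by measuring more copies. Until $T$ reaches its floor $1/\epsilon$, the optimal value of $NT^2$ coincides with a copy complexity of full tomography. For rank-$r$ observables in dimension $d$, it is $dr^2/\epsilon^2$ with single-copy measurements and $dr/\epsilon^2$ with collective measurements. For $k$-local observables and single-qubit measurements, it is $10^k/\epsilon^2$. The collective bound is tight up to constants, and the others up to logarithms of the dimension. The lower bounds allow adaptive measurements and records of any length. We also show that the tradeoff can disappear when the circuit only recognizes the observable's eigenvectors.

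## I. Introduction

State tomography produces a classical description of an unknown $d$-dimensional state $\rho$, at a cost that depends on the measurements allowed. For rank $r$ and trace-norm error $\epsilon$, it takes $\Theta(dr/\epsilon^2)$ copies with collective measurements and $\Theta(dr^2/\epsilon^2)$ with adaptive single-copy measurements [1], [2], [3]. For $k$ qubits measured one at a time, it takes $10^k/\epsilon^2$ copies, up to a factor $\sqrt k$ [4]. Shadow tomography [5] asks only for expectation values. Classical shadow tomography (CST) [6] obtains them from far fewer copies, but reading its record generally requires computing with $d\times d$ matrices.

Honjani and Heidari [7] moved this reading step to a quantum computer. Their QCQC procedure prepares each snapshot again as a state and measures it with the circuit of the observable $O$. When $\operatorname{tr}O^2\le B$, it uses $O(B/\epsilon^2)$ copies and $O(dB/\epsilon^2)$ runs of the circuit. For bounded $k$-local observables, it uses $O(4^k/\epsilon^2)$ copies and $O(9^k/\epsilon^2)$ runs.

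The procedure thus spends two resources on opposite sides of a classical memory: copies of the state and queries to the observable. We ask at what rate one can be exchanged for the other. The answer is as follows, for arbitrary mixed $\rho$ and $\|O\|\le1$.

| Measurements | Observables | Range of $N$ | Optimal $T$ | Tight up to |
|---|---|---|---|---|
| single-copy | rank $r$ | $N\gtrsim r/\epsilon^2$ | $\frac1\epsilon\big(1+\sqrt{dr^2/N}\big)$ | $\log^2 d$ |
| single-qubit | $k$-local | $N\gtrsim 4^k/\epsilon^2$ | $\frac1\epsilon\big(1+\sqrt{10^k/N}\big)$ | $k$ |
| collective | rank $r$ | $N\gtrsim \epsilon^{-2}+r^{2/3}\epsilon^{-4/3}$ | $\frac1\epsilon\big(1+\sqrt{dr/N}\big)$ | a constant |

At the copy counts of [7], the number of runs falls from $dB/\epsilon^2$ to $\sqrt{dB}/\epsilon$, and from $9^k/\epsilon^2$ to $1.59^k+1/\epsilon$. The first saving is the usual quadratic speedup of mean estimation. Our main contributions are the full tradeoff curves and the lower bounds.

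### A. Other related works

Aaronson and Kuperberg [8] showed that detecting a marked state with $m$ bits of advice takes $\Omega(\sqrt{d/(m+1)})$ queries. Our bounds place no limit on the length of the advice, and use only that it came from measurements. Distributed inner product estimation [9] is the analogous rank-one problem with copies on both sides. Counting $T$ queries as $T^2$ copies, as in sample-to-query lifting [10], suggests our formula for $r=1$.

The recent tomography lower bounds [3], [11] control the trace of the Fisher information, that is, the Frobenius norm of the score. Query algorithms respond to the operator norm, which can be smaller by a factor $\sqrt r$. Our main technical work is to bound that norm. We borrow subspace rotations and a symmetric-projector inequality from Nayak and Zhou [3], and high-weight Pauli perturbations from Acharya et al. [4]. The upper bounds build on the estimators of [6], [12], the projection step of [13], and quantum mean estimation [14].

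## II. Preliminaries and Model Formulation

**Notations:** Let $d=2^n$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C$ and $c$ denote sufficiently large and small universal constants. Throughout, $0<\epsilon\le\epsilon_0$ for a small universal $\epsilon_0$.

### A. Problem Formulation

An observable is implemented by a basis change followed by a computational-basis measurement. Thus $O=WDW^\dagger$, with $W$ unitary, $D$ real and diagonal, and $\|D\|\le1$.

**Problem 1 (QCQC prediction).** An $(N,T)$-protocol has two phases.

1. Without access to $O$, it measures $N$ copies of $\rho$ and stores a classical record $x$.
2. A quantum decoder receives $x$ and $D$, and makes at most $T$ queries to controlled $W$ or $W^\dagger$.

For every $\rho$ and every $O$ in a given class, the output must be within $\epsilon$ of $\operatorname{tr}(\rho O)$ with probability at least $0.9$. Find the least possible $T$, denoted $T^*(N)$.

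Only copies and queries are counted. For a $k$-local observable, the decoder is told the $k$ qubits on which it acts. To predict $M$ observables with confidence $1-\delta$, one takes medians over $O(\log(M/\delta))$ independent records.

A *collective* measurement is any POVM on $\rho^{\otimes N}$. A *single-copy* protocol measures one copy at a time, choosing each POVM from the earlier outcomes. It is *single-qubit* if, in addition, all POVM elements are tensor products of positive one-qubit operators. Any randomness is included in $x$. For continuous outcomes, sums over $x$ are read as integrals.

By the hybrid argument [15], replacing $W$ by $W'$ changes the acceptance probability of a $T$-query algorithm by at most $T\|W-W'\|$. Apply this to $\rho=|0\rangle\langle0|$ and the projectors onto $\cos\theta|0\rangle+\sin\theta|1\rangle$, with $\theta=\pi/4\pm2\epsilon$. For every $N$ and every class considered below, this gives
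$$T^*(N)\gtrsim 1/\epsilon. \tag{1}$$

### B. Classical Shadow Tomography

We use three known unbiased estimators of $\rho$.

A Clifford snapshot [6] is $(d+1)\phi-I$, where $\phi$ is the observed rank-one projector. Its estimate of $\operatorname{tr}(\rho O)$ has variance at most $3\operatorname{tr}O^2$.

A Pauli snapshot [6] is $\bigotimes_l(3\phi_l-I)$. For $k$-local $O$, the variance is at most $4^k$.

The collective estimator of [12, Theorem 1.9] has the form $\hat\rho=R-(\ell/N)I$. Here $R\succeq0$, and $\ell$ is an observed integer with $\mathbb E\ell\le2\sqrt N$. Its second moment is
$$\mathbb E\,\hat\rho^{\otimes2}=\tfrac{N-1}{N}\rho^{\otimes2}+\Big(\tfrac{\rho\otimes I+I\otimes\rho}{N}+\tfrac{\mathbb E\ell}{N^2}\Big)\mathrm{SWAP}-\Sigma,$$
where $\Sigma$ is a nonnegative combination of matrices $X\otimes X$ with $X$ Hermitian. Pairing with $O\otimes O$, and applying the map $X\otimes Y\mapsto XY$, give respectively
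$$\operatorname{Var}\operatorname{tr}(\hat\rho O)\le\frac2N+\frac{2\operatorname{tr}O^2}{N^{3/2}},\qquad \mathbb E(\hat\rho-\rho)^2\preceq\frac{d\rho+I}{N}+\frac{2d}{N^{3/2}}I. \tag{2}$$
A collective measurement can also output a state $\sigma$ with $\mathbb E\|\sigma-\rho\|_F^2\le4d/N$ [1].

### C. Probabilistic Tools

**Mean estimation [14, Theorem 1.1].** Suppose a quantum circuit samples a real random variable with standard deviation $s$. Then $O(t)$ controlled uses of the circuit and its inverse estimate the mean within $s/t$, with probability $0.99$.

**Matrix Freedman inequality [16].** Let $X_j$ be Hermitian $d\times d$ martingale differences. Suppose that $\|X_j\|\le\xi$ and $\sum_j\mathbb E[X_j^2\mid\text{past}]\preceq vI$ almost surely. Then
$$\mathbb E\max_m\Big\|\sum_{j\le m}X_j\Big\|\lesssim\sqrt{v\log d}+\xi\log d. \tag{3}$$

**Gaussian covariance identity [17].** For independent standard Gaussian vectors $g,g'$ and Lipschitz functions $u,f$,
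$$\operatorname{Cov}(u(g),f(g))=\int_0^1\mathbb E\big\langle\nabla u(g),\nabla f(sg+\sqrt{1-s^2}\,g')\big\rangle\,ds. \tag{4}$$

**Gaussian matrices [18].** Let $A_i$ be Hermitian $d\times d$ matrices, orthogonal in the trace inner product. Put $s^2=\|\sum_iA_i^2\|$ and $v=\max_i\|A_i\|_F$. Then
$$\mathbb E\Big\|\sum_ig_iA_i\Big\|\le2s+C\sqrt{sv}\,(\log d)^{3/4}. \tag{5}$$

## III. Main Results

We begin with two lemmas common to all measurement classes. The decoder of [7] prepares the shadow and measures the observable. The first lemma also allows the opposite order.

**Lemma 1.** Let $A$ be a Hermitian matrix known to the decoder, and put
$$s_1(A)^2=\|A\|_1\operatorname{tr}(|A|O^2),\qquad s_2(A)^2=\|O\|_1\operatorname{tr}(|O|A^2).$$
For each $i\in\{1,2\}$ and $s>0$, there is a decoder with $O(1+s/\epsilon)$ queries that estimates $\operatorname{tr}(AO)$ within $\epsilon$, with probability $0.99$, whenever $s_i(A)\le s$.

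*Proof.* For $i=1$, prepare the eigenvector of $A$ with eigenvalue $a_j$ with probability $|a_j|/\|A\|_1$. Measure $O$ and multiply the outcome by $\|A\|_1\operatorname{sign}a_j$.

For $i=2$, prepare $W|j\rangle$ with probability $|D_{jj}|/\|O\|_1$. Measure $A$ and multiply the outcome by $\|O\|_1\operatorname{sign}D_{jj}$.

Each experiment uses one query, and has mean $\operatorname{tr}(AO)$ and second moment $s_i(A)^2$. Apply mean estimation. ∎

Below, $A$ depends on the record, and Markov's inequality supplies a deterministic value of $s$.

The second lemma converts an operator-norm bound on the score into a query lower bound. Let $g$ be a standard Gaussian vector, and let $H$ be a linear map from its space to Hermitian matrices. Fix $D$ and put
$$W_g=e^{iH(g)},\qquad O_g=W_gDW_g^\dagger.$$
Let $\chi$ be a Lipschitz function with values in $[0,1]$. Let $\rho_g$ be a smooth Lipschitz family of matrices that are full-rank states on the support of $\chi$. Write $p_g(x)$ for the law of the record on input $\rho_g$.

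**Lemma 2.** Suppose that, with probability at least $0.9$,
$$\chi(g)=1\quad\text{and}\quad\operatorname{tr}\big(\rho_g(O_g-O_{-g})\big)>2\epsilon. \tag{6}$$
Then every protocol that is correct for the observables $O_g$ has $T\ge1/(10(\alpha+\beta))$, where
$$\alpha=\sup_{g\in\operatorname{supp}\chi}\mathbb E_{x\sim p_g}\big\|H(\nabla_g\log p_g(x))\big\|,\qquad\beta=\operatorname*{ess\,sup}_g\|H(\nabla\chi(g))\|.$$

*Proof.* Run the decoder twice independently on the same record $x$, first with $W_g$ and then with $W_{-g}=W_g^\dagger$. Let $f_x(g)$ be the probability that the first output is strictly larger. Since $f_x(g)+f_x(-g)\le1$, we have $\mathbb Ef_x\le1/2$.

Put $u_x(g)=\chi(g)p_g(x)$, so that $\sum_xu_x\le1$. Correctness and (6) give $\sum_x\mathbb E[u_xf_x]\ge0.9\cdot0.8$. Hence
$$\sum_x\operatorname{Cov}(u_x,f_x)\ge0.22.$$

Since $\|W_g-W_{g'}\|\le\|H(g-g')\|$, the hybrid argument gives $|f_x(g)-f_x(g')|\le2T\|H(g-g')\|$. Thus, wherever $f_x$ is differentiable, $|\langle h,\nabla f_x\rangle|\le2T\|H(h)\|$ for all $h$. By (4) and the product rule,
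$$0.22\le2T\,\mathbb E\sum_x\|H(\nabla u_x(g))\|\le2T(\alpha+\beta).\qquad∎$$

### A. QCQC with Clifford Measurements

We first construct a hard family of rank-$r$ observables, which will also serve for collective measurements. Let $r\le d/4$, let $P$ project onto the first $r$ coordinates, and let $Q=I-P$. Put
$$\rho_0=aP+bQ,\qquad a=\frac1{2r},\qquad b=\frac1{2(d-r)}.$$
For a POVM $\{M_x\}$ on $N$ copies, define the states
$$\omega_x=\frac{(\rho_0^{\otimes N})^{1/2}M_x(\rho_0^{\otimes N})^{1/2}}{\operatorname{tr}(M_x\rho_0^{\otimes N})}.$$
Let $\Gamma_x$ be the sum of the $N$ one-copy marginals of $\omega_x$. When $x$ is obtained by measuring $\rho_0^{\otimes N}$, we have $\mathbb E\omega_x=\rho_0^{\otimes N}$. Let $\Lambda$ be the supremum of $\mathbb E\|Q\Gamma_xP\|$ over the allowed measurements.

**Lemma 3.** For rank-$r$ observables, with either single-copy or collective measurements,
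$$T^*(N)\gtrsim\frac{\sqrt{dr}}{\epsilon\Lambda}.$$

*Proof.* Identify $g$ with the real and imaginary parts of a matrix $G\in\mathbb C^{(d-r)\times r}$. Take $\chi=1$, $D=P$, and
$$iH(g)=K(g)=\frac{\gamma}{\sqrt d}\begin{pmatrix}0&-G^\dagger\\G&0\end{pmatrix},\qquad\rho_g=e^{\eta K(g)}\rho_0e^{-\eta K(g)},$$
with $0<\eta\le1$. For a small constant $\gamma$, we have $\|K(g)\|\le1/2$ and $\|G\|_F^2\gtrsim dr$ with probability at least $0.9$.

Let $\theta_j$ be the singular values of $\gamma G/\sqrt d$. Then
$$\operatorname{tr}(\rho_gO_{\pm g})=br+(a-b)\sum_j\cos^2((1\mp\eta)\theta_j).$$
On the event above, the difference of these two values is
$$(a-b)\sum_j\sin(2\theta_j)\sin(2\eta\theta_j)\ge\frac{\eta}{3r}\sum_j\theta_j^2\gtrsim\eta.$$
So (6) holds with $\eta=C\epsilon$.

To bound $\alpha$, fix $g$ and write $K=K(g)$ and $U=e^{\eta K}$. The derivative of $\rho_g$ in direction $h$ is $U[J,\rho_0]U^\dagger$, where
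$$J=\eta\int_0^1e^{-s\eta K}K(h)e^{s\eta K}\,ds.$$
Moreover,
$$\rho_0^{-1/2}[J,\rho_0]\rho_0^{-1/2}=\kappa(QJP-PJQ),\qquad\kappa=\frac{a-b}{\sqrt{ab}}\le\sqrt{d/r}.$$
Define $\Gamma_x$ using the rotated POVM $(U^\dagger)^{\otimes N}M_xU^{\otimes N}$, which belongs to the same class. Differentiating the $N$ tensor factors gives
$$\partial_h\log p_g(x)=\operatorname{tr}(JS),\qquad S=\kappa(P\Gamma_xQ-Q\Gamma_xP).$$
This equals $\eta\operatorname{tr}(K(h)\Xi)$, where $\Xi$ is an average of unitary conjugates of $S$. In particular, $\Xi$ is anti-Hermitian and $\|\Xi\|\le\kappa\|Q\Gamma_xP\|$.

The gradient, viewed as a $(d-r)\times r$ matrix, is therefore $-2\eta\gamma d^{-1/2}Q\Xi P$. It follows that
$$\alpha\le2\eta\gamma^2\kappa\Lambda/d\lesssim\epsilon\Lambda/\sqrt{dr}.$$
Apply Lemma 2 with $\beta=0$. ∎

**Lemma 4.** For single-copy measurements and $N\ge r$, we have $\Lambda\lesssim\sqrt{N/r}\,\log d$.

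*Proof.* Each $M_x$ is a tensor product over the copies. Hence $\Gamma_x=\sum_j\omega_j$, where $\omega_j$ is a state determined by the first $j$ outcomes and $\mathbb E[\omega_j\mid\text{past}]=\rho_0$.

The matrices $X_j=P\omega_jQ+Q\omega_jP$ are martingale differences of norm at most $1$. They satisfy
$$X_j^2\preceq P\omega_j^2P+Q\omega_j^2Q\preceq P\omega_jP+Q\omega_jQ.$$
Thus $\mathbb E[X_j^2\mid\text{past}]\preceq\rho_0\preceq I/(2r)$. Since $\|\sum_jX_j\|=\|Q\Gamma_xP\|$, the claim follows from (3). ∎

These lemmas give the first tradeoff.

**Theorem 1.** Consider observables of rank at most $r$ and single-copy measurements. For $1\le r\le d$ and $N\ge Cr/\epsilon^2$,
$$\frac1\epsilon\Big(1+\frac{r}{\log d}\sqrt{\frac dN}\Big)\lesssim T^*(N)\lesssim\frac1\epsilon\Big(1+r\log d\,\sqrt{\frac dN}\Big).$$
The upper bound uses random Clifford measurements. Its logarithm can be omitted when $N\le d$.

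*Proof.* For the lower bound, combine (1) with Lemmas 3 and 4 at rank $\min(r,d/4)$. When $d=2$, (1) alone suffices.

We prove the upper bound for all $O$ with $\operatorname{tr}O^2\le B$ and $\|O\|_1\le L$, assuming $N\ge CB/\epsilon^2$. The theorem is the case $B=L=r$.

Let $\hat\rho$ be the average snapshot. By Chebyshev's inequality, $\operatorname{tr}(\hat\rho O)$ is within $\epsilon/2$ of $\operatorname{tr}(\rho O)$ with probability $0.99$. It remains to estimate $\operatorname{tr}(\hat\rho O)$.

The square of one snapshot is $(d^2-1)\phi+I$, which has mean $(d-1)\rho+dI$. Hence
$$\mathbb E(\hat\rho-\rho)^2\preceq(2d/N)I.$$
If $N\le d$, then $\mathbb Es_2(\hat\rho)^2\le3L^2d/N$, and Lemma 1 applies.

If $N>d$, then (3) gives
$$\mathbb E\|\hat\rho-\rho\|\lesssim\sqrt{\frac{d\log d}{N}}+\frac{d\log d}{N}\lesssim\log d\,\sqrt{\frac dN}. \tag{7}$$
Let $\sigma$ be a state nearest to $\hat\rho$ in operator norm. Then $s_1(\sigma)\le1$ and $s_2(\hat\rho-\sigma)\le L\|\hat\rho-\rho\|$. Apply Lemma 1 to $\sigma$ and to $\hat\rho-\sigma$, and add the two estimates. ∎

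The theorem extends to the Hilbert–Schmidt class considered in [7].

**Corollary 1.** Let $1\le B\le\epsilon^2d$ and $N\ge CB/\epsilon^2$. For observables with $\operatorname{tr}O^2\le B$ and single-copy measurements, $T^*(N)$ equals
$$\frac1\epsilon+\frac{B}{\epsilon^2}\sqrt{\frac dN}$$
up to a factor $O(\log d)$ in each direction.

*Proof.* Set to zero the entries of $D$ of magnitude at most $\epsilon/2$. This changes the target by at most $\epsilon/2$ and leaves trace norm $L\le2B/\epsilon$. The preceding upper bound now applies.

Conversely, the class contains $(\epsilon/\epsilon_0)O'$ for every observable $O'$ of rank at most $\lfloor B\epsilon_0^2/\epsilon^2\rfloor$. Apply Theorem 1 at accuracy $\epsilon_0$, together with (1). ∎

At $N\asymp B/\epsilon^2$, this optimum can be attained without forming any large matrix. Choose a stored snapshot uniformly, prepare $\phi$, measure $O$, and multiply by $d+1$, as in [7]. The mean is $\operatorname{tr}(\hat\rho O)+\operatorname{tr}D$, and the expected second moment is
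$$(d+1)\operatorname{tr}((\rho+I)O^2)\le2(d+1)B. \tag{8}$$
Mean estimation therefore uses $O(\sqrt{dB}/\epsilon)$ queries. However, (8) does not decrease with $N$. The gain from additional copies comes from exchanging the roles of the shadow and the observable.

### B. QCQC with Pauli Measurements

Global rotations do not preserve the class of single-qubit measurements, so a different hard family is needed.

**Lemma 5.** For $k$-local observables, single-qubit measurements, $k\ge2$ and $N\ge4^k/\epsilon^2$,
$$T^*(N)\gtrsim\frac{1}{k\epsilon}\sqrt{\frac{10^k}{N}}.$$

*Proof.* Fix all but $k$ qubits to $|0\rangle$. The induced measurement on the remaining qubits is still single-qubit. Label these qubits $0,\dots,q$, where $q=k-1$.

Choose $w$ to maximize $\binom qw9^w$. Put $\mu=\binom qw$ and $m=3^w\mu$. By the binomial theorem,
$$m^2/\mu\ge10^q/k. \tag{9}$$
Let $V$ range over the $m$ Pauli strings of weight $w$ on qubits $1,\dots,q$. With $X,Y,Z$ the Pauli matrices on qubit $0$, define
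$$A(g)=\frac\gamma{\sqrt m}\sum_Vg_VV,\qquad H(g)=-\tfrac12Y\otimes A(g),\qquad D=Z\otimes I,$$
$$\rho_g=2^{-k}\big(I+\eta X\otimes A(g)\big),\qquad\chi(g)=\min\{1,(2-\|A(g)\|)_+\}.$$
For $\eta\le1/4$, we have $\rho_g\succeq2^{-k-1}I$ on the support of $\chi$.

By (9), $2^q/m\le\sqrt k\,(2/\sqrt{10})^q$, so (5) gives $\mathbb E\|A(g)\|\lesssim\gamma$. For a small constant $\gamma$, we therefore have $\|A(g)\|\le1$ and $|g|^2\gtrsim m$ with probability at least $0.9$.

Writing $A=A(g)$, we have $O_{\pm g}=Z\otimes\cos A\pm X\otimes\sin A$. On the event above,
$$\operatorname{tr}\big(\rho_g(O_g-O_{-g})\big)=2\eta\,2^{-q}\operatorname{tr}(A\sin A)\ge\eta\gamma^2|g|^2/m\gtrsim\eta.$$
So (6) holds with $\eta=C\epsilon$.

For every $h$, we have $\|A(h)\|\le\|A(h)\|_F\le\sqrt{2^q/m}\,|h|$. Applying this first to bound $|\nabla\chi|$, and then with $h=\nabla\chi$, gives $\beta\le2^q/m$.

It remains to bound $\alpha$. Refining the measurements can only help the protocol. We may thus assume that each POVM element is $t\phi$, where $t>0$ and $\phi=\phi_0\otimes\dots\otimes\phi_q$ is a pure product state. Its conditional probability is $2^{-k}tz$, where
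$$z=1+\eta\operatorname{tr}\big(\phi\,(X\otimes A(g))\big)\ge1/2.$$
Put $S_l=2\phi_l-I$ on qubit $l$, and $S_J=\prod_{l\in J}S_l$ for $J\subseteq\{1,\dots,q\}$. The contribution of this outcome to $A(\nabla\log p_g)$ is
$$A(\nabla\log z)=\frac{\eta\gamma^2\operatorname{tr}(\phi_0X)}{mz}\,F,\qquad F=\sum_{|J|=w}S_J.$$
These contributions are martingale differences, because the conditional probabilities sum to $1$ for all $g$. Their norms are at most $2\eta\mu/m$.

Since $S_l^2=I$, we have $F^2=\sum_{|J|=|J'|=w}S_{J\triangle J'}$. For nonempty $J$, the matrix $S_J$ is the image of $\phi$ under a fixed linear map. That map traces out qubit $0$, applies $E\mapsto2E-\operatorname{tr}(E)I$ on each qubit of $J$, and applies $E\mapsto\operatorname{tr}(E)I$ on the others. It sends the identity to zero.

The normalization $\sum t\phi=I$ therefore implies $\sum tS_J=0$ for nonempty $J$. Hence
$$2^{-k}\sum tF^2=\mu I.$$
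Each contribution thus has conditional second moment at most $2\eta^2\mu I/m^2$. By (3), the assumption on $N$, and (9),
$$\alpha+\beta\lesssim\frac{\epsilon\sqrt{N\mu k}+\epsilon\mu k+2^q}{m}\lesssim\frac{\epsilon\sqrt{N\mu k}}{m}\lesssim\epsilon k\sqrt{\frac N{10^k}}.$$
Lemma 2 completes the proof. ∎

**Theorem 2.** Consider $k$-local observables and single-qubit measurements. For $N\ge C4^k/\epsilon^2$,
$$\frac1\epsilon\Big(1+\frac1k\sqrt{\frac{10^k}N}\Big)\lesssim T^*(N)\lesssim\frac1\epsilon\Big(1+\sqrt{\frac{10^k}N}\Big).$$
The upper bound uses random Pauli measurements.

*Proof.* The lower bound follows from (1) and Lemma 5.

For the upper bound, restrict the state and the snapshots to the $k$ relevant qubits, and let $\hat\rho$ be the average snapshot. By Chebyshev's inequality, it suffices to estimate $\operatorname{tr}(\hat\rho O)$ within $\epsilon/2$. Every snapshot has squared Frobenius norm $5^k$. Hence
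$$\mathbb Es_1(\hat\rho)\le\mathbb E\|\hat\rho\|_1\le1+2^{k/2}\,\mathbb E\|\hat\rho-\rho\|_F\le1+\sqrt{10^k/N}.$$
Apply Lemma 1. ∎

At $N\asymp4^k/\epsilon^2$, this gives $O((5/2)^{k/2}+1/\epsilon)$ queries. A quadratic speedup of the procedure in [7] would give only $3^k/\epsilon$. The further saving comes from averaging the snapshots before preparing a state, which lets their positive and negative parts cancel.

### C. QCQC with Collective Measurements

We return to the family of Section III-A. A collective measurement has no martingale structure, so we bound $\Lambda$ by moments.

**Lemma 6.** For collective measurements and every $N\ge1$, we have $\Lambda\le22\sqrt N$.

*Proof.* We omit the subscript $x$ and use only $\mathbb E\omega=\rho_0^{\otimes N}$. Write $\operatorname{cyc}\pi$ for the number of cycles of a permutation, and recall that $\sum_{\pi\in S_q}y^{\operatorname{cyc}\pi}=y(y+1)\cdots(y+q-1)$.

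*Case $N\le r^2$.* We use the symmetric-projector inequality of [3]. Let $q=\lceil10\sqrt N\rceil$, so that $qa\le5$. Let $\Omega$ be the sum, over all sets of $q$ copies, of the projector onto their symmetric subspace.

For a unit vector $v$, put $n_v=\sum_l(|v\rangle\langle v|)_l$. Then $\binom{n_v}q\preceq\Omega$, because $v^{\otimes q}$ is symmetric. Since $y\le q+\binom yq$ for integers $y\ge0$, we obtain
$$\|\Gamma\|=\max_v\operatorname{tr}(\omega n_v)\le q+\operatorname{tr}(\omega\Omega).$$
Using $\operatorname{tr}\rho_0^j\le a^{j-1}$,
$$\mathbb E\operatorname{tr}(\omega\Omega)\le\binom Nq\frac1{q!}\sum_{\pi\in S_q}a^{q-\operatorname{cyc}\pi}\le\Big(\frac{e^2N(1+qa)}{q^2}\Big)^q\le1.$$
Thus $\mathbb E\|Q\Gamma P\|\le q+1\le12\sqrt N$.

*Case $N>r^2$.* Fix a unit vector $v$ in the range of $P$ and an orthonormal basis $(e_i)$ of the range of $Q$. Put
$$E_i=\sum_l(|v\rangle\langle e_i|)_l,\qquad Y=\sum_iE_i^\dagger E_i.$$
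By Cauchy–Schwarz, $\|Q\Gamma v\|^2=\sum_i|\operatorname{tr}(\omega E_i)|^2\le\operatorname{tr}(\omega Y)$. Jensen's inequality then gives
$$\mathbb E\|Q\Gamma v\|^{2r}\le\operatorname{tr}(\rho_0^{\otimes N}Y^r).$$

Expand $Y^r$ into products $u_1w_1\cdots u_rw_r$. Here $u_j=|e_{i_j}\rangle\langle v|$ acts on copy $l_j$, and $w_j=|v\rangle\langle e_{i_j}|$ acts on copy $m_j$. Fix the copies $l_j,m_j$. The trace vanishes unless, on each copy used, factors of the two types alternate and are equal in number.

In that case, define $\pi\in S_r$ by letting $u_{\pi(j)}$ be the factor that cyclically follows $w_j$ on its copy. Suppose that $s$ copies are used, and that on $s'$ of them the last factor is of type $w$. The trace is then
$$a^{s-s'}b^{s'}\prod_j\delta_{i_j,i_{\pi(j)}}.$$
Summing the Kronecker deltas over the indices $i_j$ gives $(d-r)^{\operatorname{cyc}\pi}$.

The largest element $j$ of any cycle satisfies $\pi(j)\le j$. So $u_{\pi(j)}$ precedes $w_j$ in the product, which forces $w_j$ to be the last factor on its copy. Different cycles give different copies, and hence $s'\ge\operatorname{cyc}\pi$. Since $b(d-r)\le1$ and $b\le a$, the sum over the indices is at most $a^{s-\operatorname{cyc}\pi}$.

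The copies $l_j$ are determined by $\pi$ and the $m_j$, and $s$ is the number of distinct $m_j$. When the $m_j$ are chosen in order, each is either new (at most $N$ choices, weight $a$) or repeated (at most $r$ choices, weight $1$). Therefore
$$\operatorname{tr}(\rho_0^{\otimes N}Y^r)\le(Na+r)^r\sum_\pi a^{-\operatorname{cyc}\pi}\le\big[(Na+r)(a^{-1}+r)\big]^r\le(4.5N)^r.$$

Finally, take a $1/2$-net of the unit sphere in the range of $P$ with at most $5^{2r}$ points. Then
$$\mathbb E\|Q\Gamma P\|\le2\big(5^{2r}(4.5N)^r\big)^{1/(2r)}\le22\sqrt N.\qquad∎$$

**Theorem 3.** Consider observables of rank at most $r$ and collective measurements. For $1\le r\le d$ and $N\ge C(\epsilon^{-2}+r^{2/3}\epsilon^{-4/3})$,
$$T^*(N)\asymp\frac1\epsilon\Big(1+\sqrt{\frac{dr}N}\Big).$$

*Proof.* The lower bound follows from (1) and Lemmas 3 and 6, as in Theorem 1.

For the upper bound, use the collective estimator $\hat\rho=R-(\ell/N)I$. By (2) and the assumption on $N$, it suffices to estimate $\operatorname{tr}(\hat\rho O)$ within $\epsilon/2$.

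Suppose that $N\le r^2$. The decoder knows $\ell$ and $\operatorname{tr}O=\operatorname{tr}D$, so it needs only $\operatorname{tr}(RO)$. Unbiasedness and $\mathbb E\ell\le2\sqrt N$ give
$$\mathbb E\operatorname{tr}R\le3d/\sqrt N,\qquad\mathbb E\operatorname{tr}(RO^2)\le3r/\sqrt N.$$
By two applications of Markov's inequality, $s_1(R)^2\lesssim dr/N$ with probability $0.98$. Apply Lemma 1.

Suppose that $N>r^2$. Use half of the copies for $\hat\rho$, and the other half for a state $\sigma$ with $\mathbb E\|\sigma-\rho\|_F^2\lesssim d/N$. Since $(\hat\rho-\sigma)^2\preceq2(\hat\rho-\rho)^2+2(\sigma-\rho)^2$, (2) gives
$$\mathbb Es_2(\hat\rho-\sigma)^2\lesssim r\Big(\frac dN+\frac{dr}{N^{3/2}}\Big)\lesssim\frac{dr}N.$$
Also $s_1(\sigma)\le1$. Apply Lemma 1 to both matrices and add the estimates. ∎

### D. QCQC with a Reflection Oracle

Our lower bounds remain valid under any weaker access to $O$. The first decoder of Lemma 1 needs only a reversible circuit that measures $O$, but the second must prepare eigenvectors. We now show that this requirement cannot be removed from Theorem 1.

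Consider fidelity estimation, $O=|\psi\rangle\langle\psi|$, where the decoder can query only the controlled reflection $I-2|\psi\rangle\langle\psi|$. Assume that $d\ge C$ and
$$\epsilon\le\frac c{\log d},\qquad N\le\frac{cd}{\epsilon^2\log d}. \tag{10}$$
Let $g\in\mathbb C^d$ have density proportional to $e^{-|g|^2}$ on the ball $|g|^2\le2d$. With $\eta=10\epsilon$, put
$$\rho_g=\frac1d\Big(I+\eta\Big(gg^\dagger-\frac{|g|^2}dI\Big)\Big).$$
The next lemma uses a stopping argument in the style of stochastic localization [19].

**Lemma 7.** Under (10), the record $x$ of any single-copy protocol with rank-one POVM elements satisfies $\mathbb E[gg^\dagger\mid x]\preceq2I$ with probability at least $0.99$.

*Proof.* Let $\phi_i$ be the projector observed at step $i$, and put $A_j=\sum_{i\le j}(\phi_i-I/d)$. After $j$ steps, the posterior density on the ball is proportional to
$$e^{-|g|^2}\prod_{i\le j}z_i(g),\qquad z_i(g)=1+\eta\,g^\dagger(\phi_i-I/d)g\ge1-2\eta.$$
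Along a unit direction $h$, we have $(\log z_i)''\le2\eta(h^\dagger\phi_ih-1/d)/z_i$. Using $2-z_i\le1/z_i\le1+4\eta$ and $|g|^2\le2d$, we obtain
$$\sum_{i\le j}(\log z_i)''\le2\eta(1+6\eta)\|A_j\|+8\eta^2N/d.$$
If $\eta\|A_j\|\le1/10$, this is at most $1$. The negative log-density then has Hessian at least $I$ on a convex subset of $\mathbb R^{2d}$. By the Brascamp–Lieb inequality [20], its covariance is at most $I$. The posterior is even, so $\mathbb E[gg^\dagger\mid\text{past}]\preceq2I$.

In that case, the posterior mean of $z_{j+1}$ lies in $[1-2\eta,1+2\eta]$ for every possible next outcome. POVM normalization gives
$$(1-2\eta)I/d\preceq\mathbb E[\phi_{j+1}\mid\text{past}]\preceq(1+2\eta)I/d.$$

Stop at the first $j$ with $\eta\|A_j\|>1/10$. The stopped process $A_j$ is the sum of a drift of norm at most $2\eta N/d$ and a martingale. The martingale satisfies (3) with $\xi=1$ and $v=2N/d$. Hence, with probability $0.99$, the stopped process obeys
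$$\max_j\eta\|A_j\|\lesssim\frac{\eta^2N}d+\eta\sqrt{\frac{N\log d}d}+\eta\log d.$$
For small enough $c$ in (10), this bound is below $1/10$. The process then never stops, and the covariance bound holds at $j=N$. ∎

**Theorem 4.** Under (10), every single-copy protocol for fidelity estimation with a reflection oracle has $T\gtrsim\sqrt d$.

*Proof.* Refine the POVMs to rank one. Let $\psi=g/|g|$, and let $\psi'$ be an independent Haar-random state. With probability $1-o(1)$, we have $|g|^2\ge d/2$ and
$$\langle\psi|\rho_g|\psi\rangle\ge1/d+4\epsilon,\qquad\langle\psi'|\rho_g|\psi'\rangle\le1/d+\epsilon.$$
Thresholding the decoder's output therefore distinguishes the two reflections with advantage $0.8-o(1)$.

Fix a record satisfying Lemma 7. Run the purified decoder with the identity in place of its oracle, and let $\Phi_t$ be its state before query $t$. By the hybrid argument [15], inserting the reflection about $\psi$ changes the acceptance probability by at most
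$$2\sum_{t\le T}\big\|(|\psi\rangle\langle\psi|\otimes I)\Phi_t\big\|.$$
On the event $|g|^2\ge d/2$, we have $|\psi\rangle\langle\psi|\preceq2gg^\dagger/d$. This event therefore contributes at most $4T/\sqrt d$ to the conditional expectation of the displayed bound. For $\psi'$, the corresponding expectation is at most $2T/\sqrt d$. Hence $0.8-o(1)\le6T/\sqrt d+0.01$. ∎

For example, take $\epsilon=c/\log d$. The decoder behind (8) needs only the reflection. So the optimal query count stays at $\sqrt d$, up to a factor $\log d$, from $N\asymp\log^2d$ to $N\asymp d\log d$. Once $N$ is a large enough multiple of $d\log^3d$, (7) yields a state within $\epsilon/2$ of $\rho$ in operator norm, and $O(\log d)$ queries suffice. In this model, additional copies are essentially useless until there are almost enough for tomography in operator norm.

## IV. Conclusion

For three classes of measurements, the optimal QCQC protocol keeps $NT^2$ equal to the corresponding tomography cost, up to the stated factors, until $T$ reaches $1/\epsilon$. For single-copy fidelity estimation, this tradeoff relies on the ability to prepare the target state. It remains open to close the logarithmic gaps in Theorems 1 and 2, to treat joint measurements on a bounded number of copies, and to minimize the gates used between queries.

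## References

[1] R. O'Donnell and J. Wright, "Efficient quantum tomography," STOC, 2016.

[2] J. Haah, A. Harrow, Z. Ji, X. Wu, and N. Yu, "Sample-optimal tomography of quantum states," *IEEE Trans. Inf. Theory*, 2017.

[3] A. Nayak and X. Zhou, "Optimal low-rank quantum state tomography with bounded-sample joint measurements," arXiv:2609.10514.

[4] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, "Pauli measurements are near-optimal for single-qubit tomography," arXiv:2507.22001.

[5] S. Aaronson, "Shadow tomography of quantum states," STOC, 2018.

[6] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics*, 2020.

[7] Z. Honjani and M. Heidari, "Improved classical shadow tomography using quantum computation," arXiv:2505.14953.

[8] S. Aaronson and G. Kuperberg, "Quantum versus classical proofs and advice," *Theory of Computing*, 2007.

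[9] A. Anshu, Z. Landau, and Y. Liu, "Distributed quantum inner product estimation," arXiv:2111.03273.

[10] Q. Wang and Z. Zhang, "Quantum lower bounds by sample-to-query lifting," arXiv:2308.01794.

[11] U. Keskin, J. Luo, M. Majid, and M. Radzihovsky, "Tight lower bounds for state tomography with limited entanglement," arXiv:2609.05718.

[12] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, "Mixed state tomography reduces to pure state tomography," arXiv:2511.15806.

[13] M. Guţă, J. Kahn, R. Kueng, and J. Tropp, "Fast state tomography with optimal error bounds," *J. Phys. A*, 2020.

[14] R. Kothari and R. O'Donnell, "Mean estimation when you have the source code; or, quantum Monte Carlo methods," arXiv:2208.07544.

[15] C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, "Strengths and weaknesses of quantum computing," *SIAM J. Comput.*, 1997.

[16] J. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, 2011.

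[17] S. Bobkov, F. Götze, and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, 2001.

[18] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023.

[19] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[20] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.
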